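# Optimal Recourse for Consistent Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In consistent low-rank approximation, the $n$ rows of a matrix arrive one at a time. A learner must hold a $(1+\varepsilon)$-approximate rank-$k$ subspace after every row, while keeping the total change of this subspace, called the recourse, small. Up to polylogarithmic factors, the best known bounds are $k^{3/2}/\varepsilon^2$ for bounded integer matrices and $k/\varepsilon^2$ for well-conditioned streams. We determine the optimal recourse in both settings. For integer matrices it is $\Theta((k/\varepsilon)\log n)$, attained by a deterministic algorithm that is accurate in every unitarily invariant norm at once. For well-conditioned streams this rate remains optimal among deterministic algorithms, but randomization does polynomially better: the optimal recourse is $k+\sqrt k/\varepsilon$, up to polylogarithmic factors.

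**Index Terms:** Low-rank approximation, Online algorithms, Recourse, Principal component analysis.

## I. Introduction

Low-rank approximation is a standard way to compress data and extract features for learning. When data keep arriving, the subspace must be revised to stay accurate. Revisions are costly, because models trained on the old features have to be adjusted. It is therefore desirable to keep the solution accurate at all times while changing it as little as possible.

Lattanzi and Vassilvitskii [1] formalized this requirement for clustering under the name *consistency*. Woodruff and Zhou [2] introduced it for low-rank approximation. The metric of interest is the *recourse*, the sum of the squared distances between consecutive subspaces.

For $(1+\varepsilon)$-approximation at rank $k$, the bounds in [2] are $k^{3/2}/\varepsilon^2$ for bounded integer matrices and $k/\varepsilon^2$ for streams of polynomial online condition number, up to polylogarithmic factors. The same work states a lower bound of $\Omega((k/\varepsilon)\log(n/k))$. This leaves the dependence on both $k$ and $\varepsilon$ open. It also leaves open whether randomization is needed, and whether the two classes of streams really differ.

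### A. Contributions

*We show that the optimal recourse is $\Theta((k/\varepsilon)\log n)$ for bounded integer streams, and $k+\sqrt k/\varepsilon$, up to polylogarithmic factors, for well-conditioned streams.*

Theorem 1 gives a deterministic algorithm, `Exchange`, with recourse $O((k/\varepsilon)\log n)$ on both classes. It approximates every singular value of the optimal residual, so it also covers the spectral and Schatten norms.

Theorem 2 gives a randomized algorithm, `Glide`, with recourse $(k+\sqrt k/\varepsilon)\,\mathrm{polylog}\,n$ on well-conditioned streams. Thus $k/\varepsilon$ is not a barrier on these streams.

Theorem 3 gives three matching lower bounds. They show that the improvement of `Glide` requires both randomization and good conditioning, and that its rate is optimal up to logarithms.

### B. Road map

Section II defines the problem, and Section III reviews earlier work and the tools we use. Section IV presents the algorithms and their guarantees, and Section V concludes. Complete proofs are in the supplementary material.

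## II. Problem Formulation

Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. For a symmetric matrix $H$, we write $H=H_+-H_-$ for its decomposition into positive and negative parts. The letter $P$ denotes an orthogonal projection of rank $k$, and $Q=I-P$, with matching indices.

Rows $a_1,\dots,a_n\in\mathbb R^d$ arrive in sequence. Let $A_t$ be the matrix of the first $t$ rows and $\Sigma_t=A_t^\top A_t$. Fix $1\le k<d$ and $\varepsilon\in(0,1]$. After seeing $a_t$, the learner outputs $P_t$. The output is *accurate* if

$$\|A_t(I-P_t)\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_t,\qquad \mathrm{OPT}_t=\sum_{i>k}\lambda_i(\Sigma_t).$$

The goal is to be accurate at all times while minimizing the recourse

$$\mathcal R=\sum_{t=2}^n\|P_t-P_{t-1}\|_F^2 .$$

Since $\|P-P'\|_F^2=2(k-\operatorname{tr}PP')$, replacing $m$ directions of the subspace costs at most $2m$. The stream is fixed in advance unless stated otherwise.

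The *aspect ratio* of a stream is $\|A_n\|_F^2/\min\{\mathrm{OPT}_t:\mathrm{OPT}_t>0\}$, or $1$ if $\mathrm{OPT}_n=0$. We let $\rho$ be an upper bound on it. In informal statements, $d$ and $1/\varepsilon$ are polynomial in $n$, and we consider two classes.

- A stream is *well-conditioned* if $\rho\le n^{O(1)}$. This includes streams of polynomial online condition number, in which every nonzero singular value of every prefix is at least $\|A_n\|/n^{O(1)}$.
- A stream is *bounded integer* if its entries are integers of magnitude at most $M\le n^{O(1)}$. Its aspect ratio can be exponential in $k$.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $n,\ d,\ k$ | number of rows, dimension, target rank |
| $\rho,\ M$ | bounds on the aspect ratio and on integer entries |
| $N$ | $nd\rho/\varepsilon$ |
| $f(S)$ | sum of the $k$ largest eigenvalues of $S$ |
| $\mathrm{ex}(P,S)$ | excess cost $f(S)-\operatorname{tr}(PS)$ |

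In this notation, $P_t$ is accurate exactly when $\mathrm{ex}(P_t,\Sigma_t)\le\varepsilon\,\mathrm{OPT}_t$.

## III. Background and Related Work

### A. Consistent low-rank approximation

Woodruff and Zhou [2] shorten the stream by online ridge leverage sampling [3] and maintain a subspace for the sampled rows. The factor $1/\varepsilon^2$ comes from the size of this sample. Our algorithms do not sample rows. Table II compares the bounds.

**Table II. Recourse for $(1+\varepsilon)$-approximation.**

| Algorithm | Streams | Recourse |
|---|---|---|
| [2], randomized | bounded integer | $k^{3/2}\varepsilon^{-2}\,\mathrm{polylog}\,n$ |
| [2], randomized | polynomial online condition number | $k\varepsilon^{-2}\,\mathrm{polylog}\,n$ |
| `Exchange`, deterministic | bounded integer or well-conditioned | $O(k\varepsilon^{-1}\log n)$ |
| `Glide`, randomized | well-conditioned | $(k+\sqrt k\,\varepsilon^{-1})\,\mathrm{polylog}\,n$ |

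**The earlier lower bound.** Theorem 2 implies that no fixed well-conditioned stream can force recourse $\Omega(k/\varepsilon)$ once $k$ and $1/\varepsilon$ exceed a suitable power of $\log n$. The lower bound stated in [2] therefore cannot apply to this class. We do not use that bound, and Theorem 3(a) proves one of the same order for integer streams.

**Online PCA.** In regret minimization [4], [5], the subspace is chosen before the next row and is charged for that row only. Here it is chosen after the row and must fit the whole prefix.

### B. Techniques

**Volume.** Exchanges that increase a determinant are the basis of strong rank-revealing factorizations [6]. `Exchange` applies this idea to arbitrary linear combinations of rows, which brings the approximation factor down to $1+\varepsilon$.

**Coupled noise.** Accuracy at one time depends only on the marginal law of the noise, so its correlation across time can be chosen to reduce changes. This principle underlies Follow-the-Lazy-Leader [7] and its use for top-$k$ selection in caching [8]. Our marginals are Gaussian sketches [9], and our coupling is infinitesimal Gaussian optimal transport [10]. The potential in its analysis extends the rank-one potential of Carmon et al. [11].

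**Other tools.** We obtain low numerical rank from rational approximation, as in [12], using the approximants of [13], [14]. One recursion resembles last-iterate analyses of gradient descent [15], and we sum leverage scores through a determinant as in [16]. Two of our lower bounds adapt the paging adversary [17] and the use of ill-conditioned integer matrices [18]. We also use Minami's estimate [19], [20].

**Fact 1.** *Let $S$ be a fixed symmetric $d\times d$ matrix, and let $\Gamma$ be diagonal with independent entries uniform on $[0,\zeta]$. The probability that $S+\Gamma$ has at least two eigenvalues in a given interval of length $w$ is at most $(\pi dw/\zeta)^2$.*

## IV. The Exchange and Glide Algorithms

### A. Algorithm description

While $\mathrm{OPT}_t=0$, both algorithms keep a subspace containing all rows, replacing at most one direction whenever the rank grows. This costs at most $2k$. We describe what they do afterwards.

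For a subspace $U\subseteq\mathbb R^t$, let $\mathrm{vol}(U)$ be the determinant of the compression of $A_tA_t^\top$ to $U$.

> **Algorithm 1: `Exchange`**
>
> Maintain a $k$-dimensional $U\subseteq\mathbb R^t$, and let $P$ be the projection onto $A_t^\top U$. At the first time with $\mathrm{OPT}_t>0$, let $U$ be the top-$k$ left singular subspace of $A_t$ and output $P$. For each later row:
>
> 1. Append a zero coordinate to the vectors of $U$.
> 2. While $\sigma_i(A_t(I-P))^2>(1+\varepsilon)\sigma_{k+i}(A_t)^2$ for some $i$:
>    - let $Y$ be the top-$i$ left singular subspace of $A_t(I-P)$;
>    - let $y$ be a unit vector in $U\oplus Y$ minimizing $\|A_t^\top y\|$;
>    - choose a unit $u\in Y$ with $y\in W:=U\oplus\mathrm{span}(u)$;
>    - replace $U$ by a $k$-dimensional subspace of $W$ of largest volume.
> 3. Output $P$.

`Glide` is given $n$ and $\rho$. It starts a new *phase* whenever $\mathrm{OPT}_t$ has at least doubled since the current phase began. Within a phase, we rescale the data so that

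$$1\le\mathrm{OPT}_t\le2,\qquad\operatorname{tr}\Sigma_t\le\rho. \tag{1}$$

Excess at most $\varepsilon$ then implies accuracy. Since $\lambda_{k+1}(\Sigma_t)$ never decreases, a phase consists of a *flat stage*, where $\lambda_{k+1}(\Sigma_t)\le1/\sqrt k$, followed by a *peaked stage*. Either may be empty. With $C_0$ a large absolute constant, the parameters are

$$\tau=\frac{\varepsilon}{220\sqrt k\ln N},\quad \eta=\frac{\varepsilon}{C_0\ln^5N},\quad J=\Big\lceil\log_2\frac\rho\varepsilon\Big\rceil,\quad \bar m=n(J+1),\quad c=\frac{\varepsilon}{\bar m\rho d}.$$

> **Algorithm 2: `Glide`**
>
> *Peaked stage.* At its first time $t$, draw $V\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,e^{\Sigma_t/\tau})$ columns. The output is always the projection onto the range of $V$. For each later row $a_t$:
>
> 1. For $s\in[0,1]$, let $K_s=\exp((\Sigma_{t-1}+s\,a_ta_t^\top)/\tau)$, and let $B_s$ be the symmetric solution of $B_sK_s+K_sB_s=\dot K_s$.
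> 2. Evolve $V$ by $\dot V=B_sV$ from $s=0$ to $s=1$.
>
> *Flat stage.* At its first time $t$, draw $\Gamma$ as in Fact 1 with $\zeta=\varepsilon/(2d)$, and set $S_0=\Sigma_t+\Gamma$. Split each later term $aa^\top$ into $J+1$ pieces with weights $2^{-J},2^{-J},2^{-J+1},\dots,2^{-1}$. Write the pieces as $b_jb_j^\top$, set $S_j=S_{j-1}+b_jb_j^\top$, and let $Z_j$ be a top-$k$ eigenprojection of $S_j$. Start from $P_0=Z_0$. For each piece $j$:
>
> 1. Let $c_j=c(2-j/\bar m)$. Take the pairs of principal vectors of $P_{j-1}$ and $Z_j$. In each pair with cosine below $c_j$, rotate the first vector toward the second until the cosine is $c_j$. Call the resulting projection $\hat P_j$.
> 2. Let $P_j$ be the projection onto $e^{S_j/(2\eta)}\,\mathrm{range}(\hat P_j)$.
>
> The output for a row is the projection after its last piece.
>
> *Safeguard.* If an output would be inaccurate, output an exact optimum from then on.

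### B. Recourse guarantees

> **Theorem 1.** *On every stream, `Exchange` satisfies $\sigma_i(A_t(I-P_t))^2\le(1+\varepsilon)\sigma_{k+i}(A_t)^2$ for all $t$ and $i$, and*
> $$\mathcal R\le2(k+1)+\frac{2k\ln\rho}{\ln(1+\varepsilon)}.$$
> *For integer entries of magnitude at most $M$, the same bound holds with $ndM^2$ in place of $\rho$.*

*Sketch of the proof.* An arriving row changes neither $P$ nor $\mathrm{vol}(U)$. Each pass through the loop replaces one direction and multiplies the volume by more than $1+\varepsilon$. The volume can grow by a factor of at most $\rho^k$. Details are in Section VI-A. ∎

**All norms at once.** The guarantee on singular values makes $P_t$ a $\sqrt{1+\varepsilon}$-approximation in every unitarily invariant norm. The proof also bounds the number of replaced directions, and it holds when rows depend on past outputs.

> **Theorem 2.** *On every fixed stream of aspect ratio at most $\rho$, `Glide` is always accurate, and*
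> $$\mathbb E[\mathcal R]=O\Big(\Big(k+\frac{\sqrt k}{\varepsilon}\Big)\log^8N\Big).$$

**Difficulty in proving Theorem 2.** A rotation spread over $m$ steps costs only $O(1/m)$, so the learner would like to move slowly. However, one new row can make an unfinished rotation urgent, and finishing all pending rotations at once can cost order $k$. Each direction needs its own speed, while the eigenbasis changes with every row. Moreover, when a few eigenvalues carry the whole residual, there is too little slack to postpone a change. The learner must then use randomness to hide which directions it has left out.

*Sketch of the proof.* In a peaked stage, the expected squared speed of the subspace is bounded by the second derivative of $\Phi(H)=\mathbb E\ln\det(\Omega^\top e^H\Omega)$, where $\Omega$ is Gaussian. The recourse then telescopes to about $k+1/\tau$.

In a flat stage, the subspace follows a gradient flow, so its recourse is controlled by the cost it dissipates. To prove accuracy, we track a smoothed excess at every temperature. A new row changes the corresponding log-determinant by only a polylogarithmic amount, and the flow shifts the inverse temperature by $1/\eta$. The errors add up to a harmonic series. Details are in Sections VI-B to VI-D. ∎

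### C. Tightness of the bounds

> **Theorem 3.** *Let $k\ge23$, $\varepsilon\le1/32$ and $n\ge(k/\varepsilon)^2$. All streams below have $n$ rows and $d\le4k$.*
>
> *(a) There is an integer stream with $M\le n^3$ on which every accurate sequence of projections has recourse $\Omega((k/\varepsilon)\log n)$.*
>
> *(b) Every accurate deterministic algorithm has recourse $\Omega((k/\varepsilon)\log n)$ on some stream of aspect ratio at most $n^2$.*
>
> *(c) Every randomized algorithm that is accurate with probability at least $0.99$ at each time has expected recourse $\Omega(k+\sqrt k/\varepsilon)$ on some fixed stream of aspect ratio at most $n$.*

*Sketch of the proof.* In (a), two exponentially small eigenvalues overtake each other with every row. In (b), each row points in the direction the algorithm has left out. In (c), about $\sqrt k$ groups of about $\sqrt k$ coordinates take turns being the lightest, and the lightest group is raised in random order. Details are in Section VI-E. ∎

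### D. Trade-off between the two algorithms

`Exchange` needs no knowledge of $n$ or $\rho$ and uses a few singular value decompositions per exchange. `Glide` saves a factor of $\min\{\sqrt k,1/\varepsilon\}$, up to logarithms. In return, it needs a stream fixed in advance, and its guarantee is for the Frobenius norm. Both algorithms are stated in exact real arithmetic, and `Glide` also solves a linear differential equation. We have not optimized running time or memory.

## V. Conclusion

We determined the optimal recourse of consistent low-rank approximation up to constants for bounded integer streams and for deterministic algorithms. For randomized algorithms on well-conditioned streams, we determined it up to polylogarithmic factors. Removing these factors, and reaching the same rate with small memory, remain open.

## VI. Supplementary Material

### A. Proof of Theorem 1

Consider one pass through the loop. Let $E=A_t(I-P)$ and $s=\sigma_i(E)^2>0$. Since $A_t^\top U=\mathrm{range}(P)$, the map $E^\top$ vanishes on $U$. Hence $Y\perp U$ and $\dim(U\oplus Y)=k+i$. By the Courant–Fischer theorem,

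$$\|A_t^\top y\|^2\le\sigma_{k+i}(A_t)^2<\frac{s}{1+\varepsilon}.$$

The distance from $A_t^\top u$ to $A_t^\top U$ is $\|E^\top u\|$, and $u\in Y$. Therefore

$$\mathrm{vol}(W)=\mathrm{vol}(U)\,\|E^\top u\|^2\ge s\,\mathrm{vol}(U)>0.$$

The new subspace $U'$ is a top-$k$ eigenspace of the compression of $A_tA_t^\top$ to $W$. The omitted eigenvalue is at most $\|A_t^\top y\|^2$, because $y\in W$. Thus

$$\mathrm{vol}(U')\ge\frac{\mathrm{vol}(W)}{\|A_t^\top y\|^2}>(1+\varepsilon)\,\mathrm{vol}(U).$$

Both $A_t^\top U$ and $A_t^\top U'$ lie in the $(k+1)$-dimensional space $A_t^\top W$, so the pass replaces at most one direction.

Let $t_1$ be the first time with $\mathrm{OPT}_{t_1}>0$. Then $A_{t_1}$ has rank $k+1$, so initialization replaces at most one direction. The initial volume is

$$\prod_{i\le k}\lambda_i(\Sigma_{t_1})\ge\lambda_{k+1}(\Sigma_{t_1})^k=\mathrm{OPT}_{t_1}^k.$$

Appending a zero coordinate changes neither the volume nor $P$, and the volume never exceeds $\|A_n\|_F^{2k}$. There are therefore at most $k\ln\rho/\ln(1+\varepsilon)$ passes in total. In particular, the loop terminates, which gives the claim on singular values.

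For integer streams, $\Sigma_{t_1-1}$ has rank $k$. The product of its nonzero eigenvalues is the sum of its principal $k\times k$ minors, which is a positive integer. The initial volume is thus at least $1$, while $\|A_n\|_F^2\le ndM^2$.

Each replaced direction costs at most $2$, including when several are replaced at one time. This proves both bounds. ∎

### B. Peaked stages

We use the following identities here and in Section VI-C. If $V$ has full column rank, $\dot V=BV$ with $B$ symmetric, and $P=V(V^\top V)^{-1}V^\top$, then differentiation gives

$$\dot P=QBP+PBQ,\qquad\frac{d}{ds}\ln\det(V^\top V)=2\operatorname{tr}(PB). \tag{2}$$

In `Glide`, the columns of $V$ remain independent centered Gaussians. Their covariance solves the linear equation $\dot K=B_sK+KB_s$, so it equals $K_s$. Hence $V$ has the law of $K_s^{1/2}\Omega$, where $\Omega$ is a standard Gaussian $d\times k$ matrix.

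> **Lemma 1.** *With probability at least $1-N^{-2}$, all outputs of all peaked stages are accurate.*

*Proof.* Fix a time and work in an eigenbasis of $\Sigma_t$. Let $\Omega_1$ be the first $k$ rows of $\Omega$ and $\Omega_2$ the others. The output subspace is the graph $\{(x,Tx)\}$, where

$$T_{li}=(\Omega_2\Omega_1^{-1})_{li}\;e^{-(\lambda_i-\lambda_l)/(2\tau)},\qquad i\le k<l.$$

By Cramer's rule, $(\Omega_2\Omega_1^{-1})_{li}$ is the ratio of the components of rows $l$ and $i$ along the normal to the other rows of $\Omega_1$. It is therefore standard Cauchy. With probability at least $1-nd^2N^{-4}\ge1-N^{-2}$, all these entries have magnitude at most $N^4$ at all times. Assume this event.

The graph representation gives $Q_{ii}\le\sum_lT_{li}^2$ and $P_{ll}\le\sum_iT_{li}^2$. Set $\nu=\lambda_{k+1}$. Since $\sum_{i\le k}Q_{ii}=\sum_{l>k}P_{ll}$,

$$\mathrm{ex}(P,\Sigma_t)=\sum_{i\le k}Q_{ii}(\lambda_i-\nu)+\sum_{l>k}P_{ll}(\nu-\lambda_l). \tag{3}$$

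Let $\gamma=11\tau\ln N=\varepsilon/(20\sqrt k)$. Call an index *far* if its eigenvalue differs from $\nu$ by at least $\gamma$. The weights $Q_{ii}$ and $P_{ll}$ of far indices sum to at most $d^2N^8e^{-\gamma/\tau}\le\varepsilon/(2\rho)$. They contribute at most $\varepsilon/2$ to (3).

An index $l>k$ that is not far has $\lambda_l\ge1/(2\sqrt k)$. By (1), there are at most $4\sqrt k$ such indices, so $\sum_{l>k}P_{ll}\le4\sqrt k+1$. The indices that are not far thus contribute at most $2\gamma(4\sqrt k+1)\le\varepsilon/2$. ∎

> **Lemma 2.** *The expected recourse within a peaked stage is $O((k+\sqrt k/\varepsilon)\log^2N)$.*

*Proof.* Let $\Phi(H)=\mathbb E\ln\det(\Omega^\top e^H\Omega)$. Fix a row, and put $\Delta=a_ta_t^\top/\tau$, $H_s=\Sigma_{t-1}/\tau+s\Delta$ and $\varphi(s)=\Phi(H_s)$. In an eigenbasis of $H_s$ with eigenvalues $h_i$, the equation for $B=B_s$ gives

$$B_{il}=\Delta_{il}\,\frac{\tanh((h_i-h_l)/2)}{h_i-h_l}. \tag{4}$$

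The multiplier lies in $(0,1/2]$ and equals $1/2$ when $h_i=h_l$.

In this basis, the law of $P$ is invariant under conjugation by diagonal sign matrices. Thus $\mathbb EP$ is diagonal, and (2) and (4) give

$$\varphi'(s)=\mathbb E\operatorname{tr}(P\Delta)\in[0,\operatorname{tr}\Delta].$$

Differentiation under the expectation is justified because the derivatives in (2) are bounded uniformly in $V$.

On symmetric matrices, define the positive semidefinite bilinear form $\beta(X,Y)=2\,\mathbb E\operatorname{tr}(QXPY)$. By (2),

$$\mathbb E\|\dot P\|_F^2=\beta(B,B),\qquad\varphi''(s)=\beta(B,\Delta).$$

Sign invariance makes the space of diagonal matrices and the lines spanned by $e_ie_l^\top+e_le_i^\top$, for $i<l$, mutually $\beta$-orthogonal. On each of these spaces, (4) multiplies $\Delta$ by a scalar in $(0,1/2]$. It follows that

$$\mathbb E\|\dot P\|_F^2\le\tfrac12\varphi''(s).$$

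Let $s_0=\tau/\rho$. The Cauchy–Schwarz inequality and integration by parts give

$$\begin{aligned}\mathbb E\|P_t-P_{t-1}\|_F^2&\le\int_0^1\frac{ds}{s+s_0}\cdot\frac12\int_0^1(s+s_0)\varphi''(s)\,ds\\&\le\tfrac12\ln(1+1/s_0)\,\big[(1+s_0)\operatorname{tr}\Delta-\varphi(1)+\varphi(0)\big].\end{aligned}$$

Over the stage, the brackets sum to at most $1$ plus the increase of $\operatorname{tr}H-\Phi(H)$, where $H=\Sigma_t/\tau$.

By the Cauchy–Binet formula, $\det(\Omega^\top e^H\Omega)=\sum_{|I|=k}e^{\sum_{i\in I}h_i}\det(\Omega_I)^2$. Keeping only $I=\{1,\dots,k\}$ gives

$$\Phi(H)\ge f(H)+\sum_{i\le k}\mathbb E\ln\chi_i^2\ge f(H)-2k.$$

Jensen's inequality gives $\Phi(H)\le f(H)+\ln\big(\binom dk k!\big)\le f(H)+k\ln d$. Since $\operatorname{tr}H-f(H)=\mathrm{OPT}_t/\tau$, the increase is at most $1/\tau+k(2+\ln d)$. Substituting $\tau$ proves the lemma. ∎

### C. Flat stages

In this section, indices count pieces. There are at most $\bar m$ pieces, and $\operatorname{tr}S_j\le2\rho$.

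Cover $[0,2\rho]$ by intervals of length $2g$ that start at multiples of $g$. Fact 1 and a union bound show that, for some $g=N^{-O(1)}$, with probability at least $1-N^{-3}$,

$$\lambda_k(S_j)-\lambda_{k+1}(S_j)\ge g\quad\text{for all }j. \tag{5}$$

We assume (5). The rest of this section is deterministic.

> **Lemma 3.** *Let $H,H'$ be symmetric, with $\operatorname{rank}(H'-H)\le1$ and $\|H\|,\|H'\|\le\Lambda$, where $\Lambda\ge2$. Each of the following is within $1/\Lambda$, in operator norm, of a matrix of rank $O(\log^3\Lambda)$:*
>
> *(i) $e^{-H'_+}-e^{-H_+}$ and $e^{-H'_-}-e^{-H_-}$;*
>
> *(ii) the difference of the projections onto the positive eigenspaces of $H'$ and $H$, provided neither matrix has an eigenvalue in $(-1/\Lambda,1/\Lambda)$.*

*Proof.* For polynomials $p,q$ of degree at most $r$, write $p(x)q(y)-q(x)p(y)=(x-y)\sum_{i,l<r}w_{il}x^iy^l$. Then

$$p(H')q(H)-q(H')p(H)=\sum_{i,l<r}w_{il}\,H'^i(H'-H)H^l$$

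has rank at most $r$. So does $(p/q)(H')-(p/q)(H)$, whenever it is defined. It therefore suffices to approximate the relevant scalar functions by rational ones.

Let $m=\lceil\log_2(4\Lambda)\rceil$, and define

$$p(x)=\prod_{l=-m}^m(x+2^l)^{2m},\qquad s(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$

The function $s$ is odd, has degree $O(m^2)$, and lies in $[0,1]$ for $x\ge0$. For $x\in[2^{-m},2^m]$, some $l$ satisfies $|x-2^l|/(x+2^l)\le1/3$, so $1-s(x)\le2\cdot9^{-m}$. The approximant $(1+s)/2$ proves (ii).

It also follows that $y(x)=x(1+s(x))/2+2^{-m}$ lies in $[x_+,x_++2^{-m}]$ for $|x|\le2^m$. Let $E_m(y)=\sum_{i\le m}y^i/i!$. Comparing Taylor coefficients gives $e^y-E_m(y)\le2^{-m}e^yE_m(y)$ for $y\ge0$, that is,

$$0\le1/E_m(y)-e^{-y}\le2^{-m}.$$

Hence $1/E_m(y(x))$ has degree $O(m^3)$ and approximates $e^{-x_+}$ within $2^{1-m}\le1/(2\Lambda)$. Applying this to $x$ and $-x$ proves (i). ∎

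> **Lemma 4.** *All principal cosines of $\hat P_j$ and of $P_j$ with $Z_j$ are at least $c_j\ge c$. Moreover, $\hat P_j-P_{j-1}$ has norm at most $2c$ and rank $O(\log^3N)$.*

*Proof.* Distinct principal pairs span orthogonal planes. The cosine bound for $\hat P_j$ and the norm bound thus hold by construction.

Write the range of $\hat P_j$ as the graph of a matrix $T$ over the range of $Z_j$. The smallest cosine is $(1+\|T\|^2)^{-1/2}$. Step 2 replaces $T$ by $e^{S^{(2)}/(2\eta)}\,T\,e^{-S^{(1)}/(2\eta)}$, where $S^{(1)}$ and $S^{(2)}$ are the top and bottom blocks of $S_j$. This does not increase $\|T\|$, which proves the cosine bound for $P_j$.

By interlacing, the only eigenvalue of $S_j$ that can lie strictly between $\lambda_{k+1}(S_{j-1})$ and $\lambda_k(S_{j-1})$ is $\lambda_{k+1}(S_j)$. By (5), this interval contains a point at distance at least $g/4$ from both spectra. The spectral projection of $S_{j-1}$ above that point is $Z_{j-1}$. That of $S_j$ differs from $Z_j$ by rank at most one. By Lemma 3(ii), $Z_j-Z_{j-1}$ is within $c/\bar m$ of a matrix of rank $r=O(\log^3N)$.

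The principal cosines are the $k$ largest singular values of the product of the two projections. Those of $Z_{j-1}P_{j-1}$ are at least $c_{j-1}$. By Weyl's inequalities, all but $r$ of those of $Z_jP_{j-1}$ are at least $c_{j-1}-c/\bar m=c_j$. So at most $r$ vectors are rotated. ∎

For a projection $P$ whose range has orthonormal basis $V$, and for $u\ge0$, define

$$\psi(P,S;u)=u\,f(S)-\ln\det(V^\top e^{uS}V).$$

> **Lemma 5.** *For all $j\ge1$ and $u>0$,*
> $$\psi(\hat P_j,S_j;u)\le\psi(P_{j-1},S_{j-1};u)+O(\log^4(N+u)).$$

*Proof.* Let $\nu=\lambda_k(S_{j-1})$. By interlacing, $\nu\in[\lambda_{k+1}(S),\lambda_k(S)]$ for both $S=S_{j-1}$ and $S=S_j$. For either choice, put $H=u(S-\nu I)$, so that $\operatorname{tr}H_+=u(f(S)-k\nu)$. Since $\det(Q+e^HP)=\det(V^\top e^HV)$, multiplying by $\det e^{-H_+}$ gives

$$e^{-\psi(P,S;u)}=\det\big(e^{-H_+}Q+e^{-H_-}P\big). \tag{6}$$

Let $F$ and $F'$ be the matrices in (6) for $(P_{j-1},S_{j-1})$ and $(\hat P_j,S_j)$. Both have norm at most $2$.

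We first bound $\|F'^{-1}\|$. In the coordinates given by $Z_j$, the two exponentials in $F'$ are $\mathrm{diag}(D_1,I)$ and $\mathrm{diag}(I,D_2)$, with $0\preceq D_1,D_2\preceq I$. The range of $\hat P_j$ consists of the vectors $(x,Tx)$, and its complement consists of the vectors $(-T^\top y,y)$. By Lemma 4, $1+\|T\|^2\le c^{-2}$. The matrix $F'$ maps $z=(x,Tx)+(-T^\top y,y)$ to

$$(v,w)=(x-D_1T^\top y,\;y+D_2Tx).$$

With $G=T^\top D_2T\succeq0$, this gives $(I+D_1G)x=v+D_1T^\top w$. The identity

$$(I+D_1G)^{-1}=I-D_1^{1/2}\big(I+D_1^{1/2}GD_1^{1/2}\big)^{-1}D_1^{1/2}G$$

shows that $\|(I+D_1G)^{-1}\|\le c^{-2}$. If $\|(v,w)\|=1$, we obtain in turn $\|x\|\le c^{-3}$, $\|y\|\le2c^{-4}$ and $\|z\|\le3c^{-5}$. Thus $\|F'^{-1}\|\le3c^{-5}$.

By Lemmas 3(i) and 4, $F-F'$ is within $c^5/(3d)$ of a matrix of rank $r'=O(\log^3(N+u))$. Hence all but $r'$ singular values of $F'^{-1}F$ are at most $1+1/d$, and the others are at most $6c^{-5}$. Therefore $\det F/\det F'\le e\,(6c^{-5})^{r'}$. Taking logarithms and using (6) proves the lemma. ∎

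> **Lemma 6.** *For all $j$, $\mathrm{ex}(P_j,S_j)\le\varepsilon/2$. Consequently, all outputs of the stage are accurate.*

*Proof.* Work in an eigenbasis of $S$. For $|I|=k$, let $\pi_I=\det(V_I)^2$ and $x_I=f(S)-\sum_{i\in I}\lambda_i(S)$. By the Cauchy–Binet formula, $\pi$ is a probability distribution and

$$\psi(P,S;u)=-\ln\sum_I\pi_Ie^{-ux_I}.$$

So $\psi$ is concave in $u$ and vanishes at $0$. Its derivative at $0$ is $\mathrm{ex}(P,S)$.

Step 2 multiplies $\pi_I$ by $e^{-x_I/\eta}$ and renormalizes. Hence

$$\psi(P_j,S_j;u)=\psi(\hat P_j,S_j;u+1/\eta)-\psi(\hat P_j,S_j;1/\eta).$$

Define $G_j(u)=\psi(P_j,S_j;u)/u$, with $G_j(0)=\mathrm{ex}(P_j,S_j)$. For a concave function, the chord slope over $[1/\eta,u+1/\eta]$ is at most that over $[0,u+1/\eta]$. Together with Lemma 5, this gives

$$G_j(u)\le\frac{\psi(\hat P_j,S_j;u+1/\eta)}{u+1/\eta}\le G_{j-1}(u+1/\eta)+\frac{L}{u+1/\eta}$$

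whenever $u+1/\eta\le\bar m/\eta$, where $L=O(\log^4(N+\bar m/\eta))$.

Since $P_0=Z_0$, we have $G_0\equiv0$. Iterating from $u=0$ yields

$$\mathrm{ex}(P_j,S_j)\le\eta L\sum_{i=1}^j\frac1i=O\Big(\frac{\varepsilon(1+\ln C_0)^4}{C_0}\Big),$$

which is at most $\varepsilon/2$ for large $C_0$. Removing $\Gamma$ from $S_j$ increases the excess by at most $\operatorname{tr}\Gamma\le\varepsilon/2$. ∎

> **Lemma 7.** *The recourse within the stage is $O((k+\sqrt k/\varepsilon)\log^7N)$.*

*Proof.* Step 2 is the unit-time flow $\dot V=S_jV/(2\eta)$. By (2), along this flow,

$$\|\dot P\|_F^2=\frac{\|QS_jP\|_F^2}{2\eta^2}=-\frac1{2\eta}\frac{d}{ds}\mathrm{ex}(P,S_j).$$

Hence $2\eta\|P_j-\hat P_j\|_F^2\le\mathrm{ex}(\hat P_j,S_j)-\mathrm{ex}(P_j,S_j)$.

Adding $b_jb_j^\top$ increases the excess by at most $\|Q_{j-1}b_j\|^2$. By Lemma 4, Step 1 increases it by at most $2c\operatorname{tr}S_j\le4c\rho$. The excess starts at zero, so

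$$2\eta\sum_j\|P_j-\hat P_j\|_F^2\le4c\rho\bar m+\sum_j\|Q_{j-1}b_j\|^2. \tag{7}$$

By interlacing, the $i$-th eigenvalue of the compression of $S_j$ to the range of $Q_j$ is at least $\lambda_{k+i}(S_j)$. These differences sum to $\mathrm{ex}(P_j,S_j)$. Lemma 6 therefore gives

$$\|Q_jS_jQ_j\|\le\lambda_{k+1}(S_j)+\varepsilon/2\le\mu:=1/\sqrt k+\varepsilon.$$

Let $\ell_j=b_j^\top(S_{j-1}+\mu I)^{-1}b_j$. For a unit vector $q$ in the range of $Q_{j-1}$, the Cauchy–Schwarz inequality gives

$$(q^\top b_j)^2\le q^\top(S_{j-1}+\mu I)q\cdot\ell_j\le2\mu\ell_j.$$

Thus $\|Q_{j-1}b_j\|^2\le2\mu\ell_j$.

The first piece of a row has $\|b_j\|^2\le2^{-J}\rho\le\mu$, and every other piece has $b_jb_j^\top\preceq S_{j-1}$. So $\ell_j\le1$. If $S$ is the last matrix of the stage, the matrix determinant lemma and (1) give

$$\sum_j\ell_j\le2\sum_j\ln(1+\ell_j)\le2\ln\det(I+S/\mu)\le2k\ln\Big(1+\frac{2\rho}\mu\Big)+\frac6\mu=O(k\log N).$$

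By (7), $\sum_j\|P_j-\hat P_j\|_F^2=O(k\mu\eta^{-1}\log N)$. Also, $\sum_j\|\hat P_j-P_{j-1}\|_F^2\le8kc^2\bar m\le8$.

The change caused by one row is a sum of $2(J+1)$ of these differences. By Cauchy–Schwarz, passing from pieces to rows costs a factor $2(J+1)=O(\log N)$. The claim follows because $k\mu/\varepsilon=k+\sqrt k/\varepsilon$. ∎

### D. Proof of Theorem 2

There are at most $2(1+\log_2\rho)$ stages, and they are determined by the stream alone. Starting a stage costs at most $2k$, as does the initial period with $\mathrm{OPT}_t=0$.

With probability at least $1-2N^{-2}$, the event of Lemma 1 holds and (5) holds in every flat stage. In that case, Lemmas 1 and 6 show that the safeguard is never used. The remaining event contributes at most $2kn\cdot2N^{-2}=O(1)$ to the expected recourse. Summing Lemmas 2 and 7 over the stages proves the bound. The safeguard ensures accuracy on every execution. ∎

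### E. Proof of Theorem 3

Streams with fewer than $n$ rows are padded with zero rows. In (a) and (b), we take $d=k+1$, so $P=I-hh^\top$ for a unit vector $h$. Accuracy then reads $h^\top\Sigma h\le(1+\varepsilon)\lambda_{\min}(\Sigma)$. A step from $h$ to $h'$ with $\langle h,h'\rangle^2\le1/2$ costs at least $1$.

**Part (a).** Let $p=\lfloor(k+1)/2\rfloor$, and form two blocks of $p$ coordinates. If a coordinate is left over, insert one row equal to $n^3$ times its basis vector. Every other row is supported on one block.

In each block, first insert the *heavy* rows $n^2(ne_i-e_{i+1})$ for $1\le i<p$. They are orthogonal to $z=(1,n,\dots,n^{p-1})$, and their covariance is at least $n^4I$ on $z^\perp$. For an integer $0\le y<n^p$, the *light* row of value $y$ is the vector of its base-$n$ digits. Its inner product with $z$ is $y$.

Suppose the light rows of a block have covariance $C$, and their squared values sum to $Y$. Put $q=Y/\|z\|^2$. Then $q\le\|C\|\le pn^3$, and $(1+1/\varepsilon)\|C\|\le n^4$. For a unit vector $\alpha z/\|z\|+v$ with $v\perp z$, the quadratic form of the block is at least

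$$n^4\|v\|^2+(1-\varepsilon)\alpha^2q-\varepsilon^{-1}\|C\|\,\|v\|^2\ge(1-\varepsilon)q.$$

The smallest eigenvalue of the block therefore lies in $[(1-\varepsilon)q,\,q]$.

Give each block one light row of value $\lceil1/\varepsilon\rceil$, and set $Y_{-1}=Y_0=\lceil1/\varepsilon\rceil^2$. Let $m=\lfloor p\ln n/(14\varepsilon)\rfloor$. For $j=1,\dots,m$, add to block $j\bmod2$ the light row of least value $y_j$ such that

$$Y_j:=Y_{j-2}+y_j^2\ge(1+10\varepsilon)Y_{j-1}.$$

The overshoot is at most $2y_j-1\le4\sqrt{Y_{j-1}}\le4\varepsilon Y_{j-1}$. Hence $Y_m\le4\varepsilon^{-2}e^{14\varepsilon m}<n^{2p}$, so all these light rows exist. The stream has at most $k+2+m\le n$ rows.

After step $j$, the smallest eigenvalue belongs to the block that was not updated. All eigenvalues outside that block are larger by a factor of at least $(1-\varepsilon)(1+10\varepsilon)\ge1+8\varepsilon$. An accurate $h$ thus has squared mass at most $1/8$ outside that block. The blocks alternate, so consecutive vectors satisfy $|\langle h,h'\rangle|\le2/\sqrt8$. This gives $\mathcal R\ge m-1$.

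**Part (b).** Begin with the rows $e_1,\dots,e_{k+1}$. Then insert $m=\lfloor(k+1)\ln n/(8\varepsilon)\rfloor$ further rows. Each equals $\sqrt{8\varepsilon\lambda}\,h$, where $h$ is the algorithm's current vector and $\lambda$ is the current smallest eigenvalue. The algorithm is deterministic, so this defines a fixed stream, of length at most $n$.

Each step multiplies the trace by at most $1+8\varepsilon/(k+1)$. Hence $\lambda\le e^{8\varepsilon m/(k+1)}$ throughout, and the aspect ratio is at most $(k+1)n\le n^2$.

If a step has $\langle h,h'\rangle^2>1/2$, accuracy of $h'$ gives $(1+\varepsilon)\lambda'\ge(1+4\varepsilon)\lambda$, and so $\lambda'\ge(1+\varepsilon)\lambda$. The number of such steps is at most

$$\frac{8\varepsilon m}{(k+1)\ln(1+\varepsilon)}\le\frac m2.$$

Every other step costs at least $1$, so $\mathcal R\ge m/2$.

**Part (c).** We give two distributions over streams. By averaging, each yields a fixed hard stream, and we take the harder of the two.

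For the term $k$, let $d=4k$ and insert $k$ independent uniformly random basis vectors. Since $\mathrm{OPT}_t=0$, accuracy after the row $e_i$ requires $P_{ii}=1$. Before that row, $\mathbb EP_{ii}=1/4$. By Jensen's inequality, each step after the first costs at least $(0.99-0.25)^2$ in expectation.

For the term $\sqrt k/\varepsilon$, let

$$j=\lfloor\sqrt k\rfloor,\qquad d=k+j,\qquad\delta=32\varepsilon,\qquad m=\lfloor d/(2j)\rfloor\ge j/2.$$

All rows are multiples of basis vectors, so $\Sigma$ is diagonal with weights $w_i$. Using one row per coordinate, create $m$ groups of $2j$ coordinates, with weights $1,1+\delta,\dots,1+(m-1)\delta$. Give the leftover coordinates weight $2$.

Now run $\lfloor1/\delta\rfloor$ rounds. In each round, take the lightest group, of weight $\ell\le2-\delta$, and add $m\delta$ to the weights of its coordinates, one row at a time, in uniformly random order. The length and the aspect ratio of this stream are at most $n$.

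Consider one of the first $j$ steps of a round. Before and after it, at least $j$ coordinates have weight $\ell$, and all others have weight at least $\ell+\delta$. So $\mathrm{OPT}=j\ell$. Since $\operatorname{tr}Q=j$, accuracy implies

$$\sum_iQ_{ii}(w_i-\ell)\le2\varepsilon j.$$

An accurate output before the step therefore places mass at least $15j/16$ of the diagonal of $Q$ on the at most $2j$ coordinates of weight $\ell$. The raised coordinate $i$ is uniform among them, so $\mathbb EQ_{ii}\ge0.99\cdot15/32$ before the step.

An accurate output after the step has $Q_{ii}\le2\varepsilon j/(m\delta)\le1/8$, so then $\mathbb EQ_{ii}\le1/8+0.01$. The expected decrease of $Q_{ii}$ exceeds $0.3$, and the step costs at least $0.09$ in expectation. There are $j\lfloor1/\delta\rfloor=\Omega(\sqrt k/\varepsilon)$ such steps. ∎
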